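# The sharp Wasserstein bias of QUICSORT: third order convergence from a Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** QUICSORT is a discretisation of the underdamped Langevin diffusion that uses two gradient evaluations per step. For a strongly convex potential on $\mathbb R^d$, Scott, O'Kane, Jelinčič and Foster bounded its 2-Wasserstein bias by $O(d^{3/2}h^3)$ when the gradient, Hessian and third derivative are Lipschitz, and by $O(\sqrt d\,h)$ when only the gradient is. We prove that a Lipschitz gradient alone gives a bias of order $\sqrt d\,h^3+\min(d\,h^4,\sqrt d\,h^2)$. We also prove a matching lower bound for every $d$ and every small $h$, which holds even under the additional smoothness assumptions. QUICSORT therefore reaches error $\varepsilon$ in $\widetilde O(d^{1/6}\varepsilon^{-1/3}+d^{1/4}\varepsilon^{-1/4})$ steps. This improves on the known guarantees for the randomised, Poisson and exponential midpoint methods. The main tool is a dimension-free velocity averaging estimate for the numerical chain.

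## 1 Introduction

Many computations in Bayesian statistics and molecular simulation need samples from a density $p(x)\propto e^{-f(x)}$ on $\mathbb R^d$. One way to obtain them is to simulate the underdamped Langevin diffusion (ULD)
$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-u\nabla f(x_t)\,dt+\sigma\,dW_t,\qquad \sigma=\sqrt{2\gamma u},\tag{1}$$
whose stationary law is $\pi=p\otimes\mathcal N(0,uI_d)$. Discretising (1) with step size $h$ introduces a bias, and the size of this bias determines how many steps are needed.

We study the following method of Scott et al. (2025), which builds on the shifted ODE method of Foster et al. (2021).

**Definition 1 (QUICSORT).** Put $s_1=\frac{3-\sqrt3}{6}h$, $s_2=\frac{3+\sqrt3}{6}h$ and $a_s=(1-e^{-\gamma s})/\gamma$. Let $W$ be the Brownian motion restarted at the beginning of the step, and let $\mathcal W$ be its $L^2[0,h]$ projection onto affine functions. Set $\eta_s=\sigma\int_0^se^{-\gamma(s-r)}\mathcal W_r\,dr$. One step maps $(x,v)$ to $(X',V')$, where
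$$\begin{aligned}
X^{(1)}&=x+a_{s_1}v+\eta_{s_1},\\
X^{(2)}&=x+a_{s_2}v+\eta_{s_2}-uh\,a_{h/3}\nabla f(X^{(1)}),\\
X'&=x+a_hv+\eta_h-\tfrac{uh}2\textstyle\sum_{i=1}^2a_{h-s_i}\nabla f(X^{(i)}),\\
V'+\gamma X'&=v+\gamma x+\sigma W_h-\tfrac{uh}2\textstyle\sum_{i=1}^2\nabla f(X^{(i)}).
\end{aligned}\tag{2}$$
Iterating gives the chain $(X_n,V_n)$.

This is a rearrangement of the original formulas. In their notation $\mathcal W_s=H+6K+(W_h-12K)s/h$, where $W_h,H,K$ are independent centred Gaussian vectors with variances $h$, $h/12$ and $h/720$ per coordinate.

For strongly convex $f$, Scott et al. bound the 2-Wasserstein bias of $X_n$ by $O(\sqrt d\,h)$ if $\nabla f$ is Lipschitz. They obtain $O(d\,h^2)$ if $\nabla^2f$ is also Lipschitz, and their main theorem gives $O(d^{3/2}h^3)$ if $\nabla^3f$ is Lipschitz as well. We remove both extra assumptions and determine the dependence on $d$. Let
$$\mathcal E(d,h)=\sqrt d\,h^3+\min\big(d\,h^4,\ \sqrt d\,h^2\big).\tag{3}$$

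**Theorem 2 (Sharp non-asymptotic convergence of QUICSORT).** *Let $f$ be strongly convex with $M_1$-Lipschitz gradient, let $\gamma\ge2\sqrt{uM_1}$, and let $V_0\sim\mathcal N(0,uI_d)$ be independent of $X_0$. There are $\beta,C,h_0>0$, not depending on $d$, such that for $h\le h_0$ and $n\ge0$,*
$$W_2(X_n,p)\le Ce^{-n\beta h}\,W_2(X_0,p)+C\,\mathcal E(d,h).$$
*For any condition number greater than one, the order $\mathcal E(d,h)$ is attained by potentials whose Hessian and third derivative are Lipschitz uniformly in $d$.*

Since $\mathcal E\le2\min(\sqrt d\,h^2,d\,h^3)$, this improves all three of the earlier Wasserstein bounds. Table 1 compares the resulting complexity with other discretisations of (1).

| Method | Smoothness of the strongly convex $f$ | Steps for $W_2\le\varepsilon$ |
|---|---|---|
| **QUICSORT (this paper)** | Lipschitz gradient | $d^{1/6}\varepsilon^{-1/3}+d^{1/4}\varepsilon^{-1/4}$ |
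| QUICSORT (Scott et al., 2025) | Lipschitz gradient | $d^{1/2}\varepsilon^{-1}$ |
| | + Lipschitz Hessian | $d^{1/2}\varepsilon^{-1/2}$ |
| | + Lipschitz third derivative | $d^{1/2}\varepsilon^{-1/3}$ |
| Randomised midpoint (Shen and Lee, 2019) | Lipschitz gradient | $d^{1/3}\varepsilon^{-2/3}$ |
| Poisson midpoint (Srinivasan and Nagaraj, 2026) | Lipschitz gradient | $d^{1/3}\varepsilon^{-1/3}$ for small $\varepsilon$ |
| Exponential midpoint (Chen et al., 2026a) | Lipschitz gradient | $d^{1/4}\varepsilon^{-1/2}$ |

*Table 1: Complexities at bounded condition number, omitting logarithms.*

The closest earlier work is that of Chen et al. (2026a). They prove that their rate for the exponential midpoint method is sharp, and that the randomised and Poisson midpoint methods need $d^{1/3}\varepsilon^{-1/3}$ steps. The last two rows of Table 1 are incomparable, and our bound is below both.

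Our proof borrows from Chen et al. the ideas of conditioning the local error on the endpoint of a stationary path, measuring it in a negative Sobolev norm, and interpolating along the error. Cancellations at stationarity were used earlier by Pedrotti and Whalley (2026). These ideas lead to second order. The third order comes from a velocity averaging estimate, in the spirit of Golse et al. (1988), which we prove for the discrete chain.

The result has two limits. First, it concerns the law of $X_n$ and does not replace the pathwise bounds of Scott et al. With only a Lipschitz gradient, pathwise approximation cannot exceed order $3/2$ (Cao et al., 2021). Second, we do not claim the smallest query complexity among all samplers. Smoothed Picard HMC uses $\widetilde O(d^{1/6}\varepsilon^{-1/3})$ queries (Chen et al., 2026b), and other constructions use subpolynomially many (OpenAI, 2026; Guo et al., 2026). Those algorithms are not discretisations of (1) with a fixed number of gradient evaluations per step.

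Section 2 fixes notation. Section 3 states the upper bound and its ingredients, and Section 4 states the lower bound. The proofs are in the appendices.

## 2 Notation and definitions

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a tensor. For a random tensor, $\|F\|=(\mathbb E|F|^2)^{1/2}$. Differentiation adds an index, which we place last. If $\xi$ is a standard Gaussian vector, Bessel's inequality gives the dimension-free bound
$$|\mathbb E[F\otimes\xi]|\le\|F-\mathbb EF\|.\tag{4}$$

### 2.1 Assumptions on $f$

We always assume that

- **(A.1)** $f$ is $m$-strongly convex;
- **(A.2)** $\nabla f$ is $M_1$-Lipschitz.

The further assumptions of Scott et al. appear only in the lower bound:

- **(A.3), (A.4)** $\nabla^2f$ and $\nabla^3f$ are $M_2$- and $M_3$-Lipschitz in operator norm.

The change of variables $(x,v,t)\mapsto(\sqrt{M_1}\,x,\ v/\sqrt u,\ \sqrt{uM_1}\,t)$ preserves the form of (1) and (2). Except in the statements of Theorem 3, Corollary 4 and Theorem 8, we therefore take $u=M_1=1$ and $\gamma\ge2$. We put
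$$g=\nabla f,\qquad \beta=m/(2\gamma),\qquad \mathcal E=\mathcal E(d,h).$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\gamma$, and $h$ is below a threshold depending only on $\gamma$. The symbol $O_{\rm op}$ refers to the operator norm of a matrix.

We may also assume that $f$ is smooth, with bounded derivatives of each order $\ge2$. Indeed, Gaussian mollification preserves (A.1) and (A.2), and approximates $f$ and $\nabla f$ uniformly. Both $p$ and the law of $X_n$ then converge in $W_2$. No estimate below depends on the size of the higher derivatives.

### 2.2 Wasserstein distance

We identify random variables with their laws inside $W_2$. We use the following inequality of Peyre (2018). For probability measures $\nu,\nu'$ on $\mathbb R^d$ with finite second moments,
$$\Big|\int\varphi\,d(\nu'-\nu)\Big|\le A\,\|\nabla\varphi\|_{L^2(\nu)}\ \text{ for all }\varphi\in C_c^\infty\quad\Longrightarrow\quad W_2(\nu,\nu')\le2A.\tag{5}$$

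### 2.3 The noise in one step

As $h\to0$, the covariance of $h^{-3/2}(\eta_{s_1},\eta_{s_2},hW_h)$ has a non-degenerate limit, because $\eta_s$ is asymptotic to $\sigma\big((H+6K)s+(W_h-12K)s^2/2h\big)$. The same holds with $\eta_h$ in place of $\eta_{s_2}$.

Applying Gram–Schmidt to $(\eta_{s_1},\eta_{s_2},W_h)$ gives independent standard Gaussian vectors $\xi_1,\xi_2,\xi_3$ with the two properties below. The *affine part* of a quantity in (2) is its value when the gradient terms are deleted.

- **(N1)** $X^{(1)}$ involves only $\xi_1$. Both $X^{(2)}$ and $X'$ involve only $\xi_1,\xi_2$, and $\xi_2$ enters $X^{(2)}$ additively with a coefficient $\asymp h^{3/2}$. The vector $\xi_3$ enters $V'$ additively with a coefficient $\asymp h^{1/2}$.
- **(N2)** For $\theta\in\mathbb R^3$, the operator $\theta\cdot\nabla_\xi=\sum_j\theta_j\nabla_{\xi_j}$ maps the affine parts of $X^{(1)},X^{(2)},X',hV'$ to multiples of $I_d$ of size $O(h^{3/2}|\theta|)$. The multiples for $(X^{(1)},X^{(2)},hV')$, or those for $(X',hV')$, can be prescribed arbitrarily, with $|\theta|\lesssim h^{-3/2}$ times their size.

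For the analysis only, we add $h^{7/2}\xi_4$ to $X'$ after each step, where $\xi_4$ is another independent standard Gaussian vector. The velocity $V'$ is left unchanged. We write $Z'$ for the resulting state and $P$ for its Markov kernel. The extra noise is removed in Appendix D.

### 2.4 Sobolev norms

Let $x\sim p$ be independent of a Gaussian family with $d$ i.i.d. coordinates, which contains $v\sim\mathcal N(0,I_d)$. The derivative $\nabla_v$ holds fixed the part of the family orthogonal to $v$. The adjoints of $\nabla_x$ and $\nabla_v$ are
$$\delta_xF=F\cdot g-\operatorname{div}_xF,\qquad\delta_vF=F\cdot v-\operatorname{div}_vF,$$
where the last index is contracted.

Let $\mathcal A=\delta_x\nabla_x$ and $\Lambda=(1+\mathcal A)^{1/2}$. Let $\mathsf N$ multiply the $n$-th Wiener chaos of the Gaussian family by $n$. These operators act componentwise and commute. Define
$$\|F\|_{k,l}=\|\Lambda^k(1+\mathsf N)^{l/2}F\|,\qquad\|F\|_k=\|F\|_{k,0}.$$
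Then $|\mathbb E[F\cdot G]|\le\|F\|_{k,l}\|G\|_{-k,-l}$. Conditional expectation given $(x,v)$ is a contraction for each of these norms.

## 3 Error analysis of the QUICSORT method

**Theorem 3 (Global error bound).** *Assume (A.1), (A.2) and $\gamma\ge2\sqrt{uM_1}$. Let $V_0\sim\mathcal N(0,uI_d)$ be independent of $X_0$. There are $C,h_0>0$, depending only on $\gamma/\sqrt{uM_1}$, such that whenever $\sqrt{uM_1}\,h\le h_0$ and $n\ge0$,*
$$W_2(X_n,p)\le C\exp\Big(-\frac{um}{2\gamma}nh\Big)W_2(X_0,p)+C\,\frac{\sqrt{M_1}}m\,\mathcal E\big(d,\sqrt{uM_1}\,h\big).\tag{6}$$

**Corollary 4.** *Let $\kappa=M_1/m$, $\gamma=2\sqrt{uM_1}$ and $0<\varepsilon\le1$. For a suitable $h$, we have $\sqrt m\,W_2(X_n,p)\le\varepsilon$ after*
$$n=O\Big(\Big(\frac{\kappa^{7/6}d^{1/6}}{\varepsilon^{1/3}}+\frac{\kappa^{9/8}d^{1/4}}{\varepsilon^{1/4}}\Big)\log\Big(2+\frac{\sqrt m\,W_2(X_0,p)}\varepsilon\Big)\Big)$$
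*steps.*

To obtain the corollary from (6), take $\sqrt{uM_1}\,h$ to be a small multiple of $\min\{(\varepsilon/\sqrt{\kappa d})^{1/3},(\varepsilon/(\sqrt\kappa\,d))^{1/4}\}$. For comparison, the bound of Chen et al. (2026a) is $\widetilde O(\kappa^{5/4}d^{1/4}\varepsilon^{-1/2})$.

Theorem 3 is proved in Appendix D, along the following lines.

- By contractivity we may start from $\pi$. The error is then a sum over $k$ of the effect of one stationary local error, observed $k$ steps later.
- By (5), this effect can be measured with a test function of the position, propagated backwards for $k$ steps.
- The local error has size $\sqrt d\,h^2$. Its largest part oscillates in $x$ on the scale $h$ but is regular in $v$.
- The propagated test function gains regularity in $x$ at the cost of regularity in $v$. Pairing the two gives an effect of order $h\mathcal E$, with a weight whose sum over $k$ is $O(1/\beta h)$.

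### 3.1 Exponential contractivity

We use the norm $|(x,v)|_*^2=|v|^2+|v+\gamma x|^2$, as do Dalalyan and Riou-Durand (2020) and Scott et al. (2025). The following form of the latter's contraction theorem has a step size threshold independent of $m$.

**Theorem 5 (Contractivity).** *For every value of the noise, the map $(x,v)\mapsto(X',V')$ is $e^{-\beta h}$-Lipschitz for $|\cdot|_*$.*

### 3.2 Regularity of propagated test functions

Let $\mathcal R$ be the Markov kernel from $(x,v)$ to $x+a_hv+\eta_h$. For $\varphi\in C_c^\infty(\mathbb R^d)$ and $k\ge0$, define
$$\Psi_k=P^k\mathcal R\varphi,\qquad Y_k=(Y_k^x,Y_k^v)=\nabla\Psi_k,\qquad w_k=e^{-\beta kh}\big(P^k\mathcal R|\nabla\varphi|^2\big)^{1/2},$$
$$t_k=\min\{(k+1)h,1\},\qquad\omega_k=t_k^{-1/2}+h\,t_k^{-2}.$$

**Theorem 6 (Smoothing and velocity averaging).** *At every point of $\mathbb R^{2d}$,*
$$|Y_k|\lesssim w_k,\qquad h|\nabla_xY_k|+|\nabla_vY_k|+|\nabla_xY_k^v|\lesssim t_k^{-1/2}w_k.\tag{7}$$
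*Under $\pi$, there are decompositions $Y_k^x=F_0+F_2$ and $Y_k^v=F_1+F_3$ such that*
$$\|F_0\|_{0,0}+\|F_1\|_{1,-1}+h^2\|F_2\|_{2,-2}+h^2\|F_3\|_{3,-3}\lesssim h\,\omega_k\|w_k\|.\tag{8}$$

Theorems 5 and 6 are proved in Appendix B.

### 3.3 Local error estimates

**Theorem 7 (Local error bounds).** *On a space as in Section 2.4, with $z=(x,v)\sim\pi$, there is a random vector $e=(e^x,e^v)$ such that $W_2(\pi P,z+e)\lesssim\sqrt d\,h^4$ and the following hold.*

*(a) $\nabla_xe$ and $\nabla_ve^v$ are $O_{\rm op}(h)$, and $\nabla_ve^x=O_{\rm op}(h^2)$.*

*(b) $e=(0,q)+e_*$, where $\|q\|_{-1,2}+h\|q\|_{0,1}+\|e_*\|_{L^4}\lesssim\sqrt d\,h^3$.*

*(c) The variable $\Xi=|e^v|+|e^x|/h$ satisfies $\|\Xi\|_{L^4}\lesssim\sqrt d\,h^2$. For every $F$,*
$$\|\Xi F\|\lesssim\sqrt d\,h^2\|F\|_{0,1}+h^3\|F\|_{1,0}.$$

*(d) $\mathbb E[e^x|z]=q_2+r_0$ and $\mathbb E[e^v|z]=q_3+r_1$, where*
$$\|r_0\|_0+\|r_1\|_{-1}\lesssim h\mathcal E,\qquad\|q_2\|_{0,0}+\|q_3\|_{-1,1}\lesssim\sqrt d\,h^3,\qquad\|q_2\|_{-2,2}+\|q_3\|_{-3,3}\lesssim\sqrt d\,h^5.$$

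The proof is in Appendix C.

## 4 Sharpness of the error bound

By Theorem 5, the chain (2) has a unique invariant law with finite second moment. Let $p_h$ be its position marginal.

**Theorem 8 (Lower bound).** *Fix $0<m<M_1$, $M_2,M_3,u>0$ and $\gamma\ge2\sqrt{uM_1}$. There are $c,h_1>0$ such that, for every $d\ge1$ and $h\le h_1$, some smooth $f$ satisfying (A.1)–(A.4) has*
$$W_2(p_h,p)\ge c\,\mathcal E(d,h).$$

The worst-case bias thus has the same order in all three smoothness classes of Scott et al. Theorems 3 and 8 together give Theorem 2.

A Gaussian target accounts for the term $\sqrt d\,h^3$. The other term arises because, in high dimension, $p$ can concentrate near a sphere. The two evaluation points in (2) then lie on opposite sides of the sphere, at a distance of order $\sqrt d\,h^2$. The resulting force errors cancel to first order in this distance, but not to second order. The proof is in Appendix E.

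## 5 Conclusion and future work

The worst-case 2-Wasserstein bias of QUICSORT on strongly log-concave targets has order $\sqrt d\,h^3+\min(d\,h^4,\sqrt d\,h^2)$. Operator norm bounds on the third and fourth derivatives of $f$ do not change it.

We have not determined the optimal dependence on the condition number, or treated small friction. Our argument also uses that the test function depends only on position, so it leaves open the joint bias of position and velocity.

## Appendix A. Preliminary theorems

In this appendix $\ell\sim\mathcal N(0,\rho^2I_d)$, with $\rho\le1$, belongs to the Gaussian family of Section 2.4. We write $g_\rho(x)=\mathbb E_\ell\,g(x+\ell)$. A function written without an argument is evaluated at $x$. Constants do not depend on the order of the tensors.

**Lemma 9.**

*(i) $\|\nabla_xF\|_{k-1,l}\lesssim\|F\|_{k,l}$ for $k=-1,0,1,2$, and $\|\delta_xF\|_{k-1,l}\lesssim\|F\|_{k,l}$ for $k=0,1,2$. For $|l|\le4$, the operators $\nabla_v$ and $\delta_v$ are bounded from $\|\cdot\|_{k,l}$ to $\|\cdot\|_{k,l-1}$.*

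*(ii) $\nabla_xF=F'+F''$, where $\|F'\|_{-3}\lesssim\|F\|_{-2}$ and $\|F''\|_0\lesssim\|F\|_{-1}$.*

*(iii) $\||g|F\|\lesssim\sqrt d\|F\|+\|\nabla_xF\|$ and $\||\ell|F\|\lesssim\rho\sqrt d\|F\|_{0,1}$. Also $\|g\|_1+\|g\|_{L^4}\lesssim\sqrt d$.*

*Proof.* (i) For $\nabla_x$ and $\delta_x$ we may take $l=0$. Integration by parts and the identity $\partial_i\delta_xF=\delta_x\partial_iF+(\nabla^2f\,F)_i$ give
$$\|F\|_1^2=\|F\|^2+\|\nabla_xF\|^2,\qquad\|\mathcal AF\|^2=\|\nabla_x^2F\|^2+\mathbb E[\nabla_xF\cdot\nabla^2f\,\nabla_xF],$$
$$\|\delta_xF\|^2=\mathbb E\Big[\sum_{i,j}\partial_iF_j\,\partial_jF_i+F\cdot\nabla^2f\,F\Big]\le\|F\|_1^2.$$
This proves the cases $k=1,2$ for $\nabla_x$ and $k=1$ for $\delta_x$. The commutation identity then gives $k=2$ for $\delta_x$, and the other cases follow by duality. The operators $\nabla_v$ and $\delta_v$ map the $n$-th chaos to an adjacent one, with norm at most $\sqrt{n+1}$.

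(ii) The commutation identity gives
$$\nabla_xF=\Lambda^2\nabla_x\Lambda^{-2}F+(\nabla_x\Lambda^{-2}F)\nabla^2f.$$
Apply (i) with $k=0$ to the first term and with $k=1$ to the second.

(iii) We have
$$\mathbb E[|g|^2|F|^2]=\mathbb E\operatorname{div}(|F|^2g)\le d\|F\|^2+2\||g|F\|\,\|\nabla_xF\|.$$
The same argument applies to the standard Gaussian vector $\ell/\rho$. For the last claim take $F=1$ and $F=g$, and use $|\nabla g|\le\sqrt d$. ∎

The chaos expansion of $g(x+\ell)$ is $\sum_{n\ge0}J_n$, where $J_n=\frac1{n!}\langle\nabla^ng_\rho,:\!\ell^{\otimes n}\!:\rangle$ and the colons denote the Wick power. Let $T_j=\sum_{n>j}J_n$.

**Lemma 10.** *For $j=1,2$ we have $\|T_j\|_{-j,j+1}\lesssim\sqrt d\,\rho^{j+1}$. Moreover $T_3=T'+T''$, with $\|T'\|_{-3,4}\lesssim\sqrt d\,\rho^4$ and $\|T''\|_{0,3}\lesssim\sqrt d\,\rho^3$.*

*Proof.* Parseval's identity for $\nabla g(x+\ell)$ gives
$$\sum_{n\ge1}\frac{\rho^{2n-2}}{(n-1)!}\|\nabla^ng_\rho\|^2\le d.\tag{9}$$
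For $j=1,2$, Lemma 9(i) gives $\|\nabla^ng_\rho\|_{-j}\lesssim\|\nabla^{n-j}g_\rho\|$. Also $(n+1)^{j+1}/n!\lesssim1/(n-j-1)!$ for $n>j$. Hence, by (9),
$$\|T_j\|_{-j,j+1}^2\lesssim\sum_{n>j}\frac{\rho^{2n}}{(n-j-1)!}\|\nabla^{n-j}g_\rho\|^2\le d\rho^{2j+2}.$$
For $n\ge4$, apply Lemma 9(ii) to $F=\nabla^{n-1}g_\rho$. The two pieces satisfy $\|F'\|_{-3}\lesssim\|\nabla^{n-3}g_\rho\|$ and $\|F''\|\lesssim\|\nabla^{n-2}g_\rho\|$. Symmetrising them does not increase their norms. Summing as above, with $j=3$ and $j=2$ respectively, gives the last claim. ∎

The next lemma uses the fact that $g$ is a gradient in place of a bound on $\nabla^3f$.

**Lemma 11.** *For $b\in\mathbb R$,*
$$\|g(x+\ell+bg)-g(x+\ell)-b\,\nabla g(x+\ell)\,g\|_{-1}\lesssim d\,b^2,$$
$$\|(\nabla g(x+\ell)-\nabla g)\,g\|_{-1}\lesssim\sqrt d\,\rho+d\rho^2.$$

*Proof.* Let $\chi=f(x+\ell+bg)-f(x+\ell)-b\,g(x+\ell)\cdot g$, so that $|\chi|\le b^2|g|^2/2$. The first expression equals
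$$\nabla_x\chi-b\,\nabla g\,[g(x+\ell+bg)-g(x+\ell)].$$
Its norm is $\lesssim b^2(\|g\|_{L^4}^2+\|g\|)\lesssim db^2$ by Lemma 9.

The second expression equals $\nabla_x\psi-\nabla g\,[g(x+\ell)-g]$, where $\psi=(g(x+\ell)-g)\cdot g$. It suffices to show $\|\psi\|\lesssim\sqrt d\rho+d\rho^2$. The Gaussian Poincaré inequality gives $\|\psi-\mathbb E_\ell\psi\|\le\rho\|g\|$.

For the mean, let $B=\int_0^\rho r\,\nabla g_r\,dr$. This matrix is symmetric with $\|B\|_{\rm op}\le\rho^2/2$, and the heat equation gives $g_\rho-g=\operatorname{div}B$. Therefore
$$\mathbb E_\ell\psi=-\delta_x(Bg)+g\cdot Bg-\operatorname{tr}(B\nabla g).$$
The last two terms have norm $O(d\rho^2)$. For fixed $y$, Gaussian integration by parts and (4) give $|\nabla(\nabla g_r\,y)|\le|y|/r$. So $|\nabla(Bg)|\le\rho|g|+\sqrt d\rho^2$, and $\|\delta_x(Bg)\|\le\|Bg\|_1\lesssim\sqrt d\rho$. ∎

**Lemma 12.** *We have $g_\rho=g-\frac{\rho^2}2\mathcal Ag+D_\rho+E_\rho$, where*
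$$\|D_\rho\|\lesssim\sqrt d\rho^2,\qquad\big\|D_\rho-\tfrac{\rho^2}2(\nabla g)g\big\|_{-1}\lesssim\sqrt d\rho^3+d\rho^4,\qquad\|E_\rho\|_{-j}\lesssim\sqrt d\rho^{j+1}\quad(j=1,2,3).$$
*Also $\|g_\rho-g\|\le\sqrt d\rho$ and $\|g_\rho-g\|_{-1}\lesssim\sqrt d\rho^2$.*

*Proof.* Put $t=\rho^2/2$ and $E_\rho=(e^{-t\mathcal A}-1+t\mathcal A)g$. The bounds on $E_\rho$ follow from $0\le e^{-y}-1+y\le\min(y,y^2)$ and $\|g\|_1\lesssim\sqrt d$.

Since $\Delta=-\mathcal A+g\cdot\nabla$, Duhamel's formula gives
$$D_\rho:=g_\rho-e^{-t\mathcal A}g=\int_0^te^{-(t-s)\mathcal A}\big[(\nabla g_{\sqrt{2s}})\,g\big]\,ds.$$
This proves the first bound on $D_\rho$. For the second, use $\|(e^{-s\mathcal A}-1)F\|_{-1}\le\sqrt s\|F\|$ and the second estimate of Lemma 11, averaged over $\ell$.

The bound on $\|g_\rho-g\|$ holds because $g$ is 1-Lipschitz. The last bound follows from the decomposition and $\|\mathcal Ag\|_{-1}\le\|g\|_1$. ∎

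## Appendix B. Contractivity and regularity of the QUICSORT method

Throughout, $A_i=\nabla^2f(X^{(i)})$ and $N=\lfloor1/h\rfloor$.

### B.1 Proof of Theorem 5

Let $(\dot x,\dot v)$ be a tangent vector, and use dots for the induced variations in (2). Put
$$y=\dot v+\gamma\dot x,\qquad\bar A=\tfrac12(A_1+A_2),\qquad D^2=|\dot v|^2+y\cdot\bar Ay.$$
Since $0\preceq A_i\preceq I$, we have $|A_iy|+|A_i\dot x|\lesssim D$. It follows that $\dot X^{(i)}=\dot x+O(hD)$ and $|A_i\dot X^{(i)}|\lesssim D$. By (2),
$$\begin{aligned}|\dot V'+\gamma\dot X'|^2&=|y|^2-2h\,y\cdot\bar A\dot x+O(h^2D^2),\\|\dot V'|^2&=(1-2\gamma h)|\dot v|^2-2h\,\dot v\cdot\bar A\dot x+O(h^2D^2).\end{aligned}$$
Now $(y+\dot v)\cdot\bar A\dot x=(y\cdot\bar Ay-\dot v\cdot\bar A\dot v)/\gamma$, and $\gamma-1/\gamma\ge1/\gamma$. So for small $h$ the squared norm decreases by at least
$$\frac{2h}\gamma D^2-O(h^2D^2)\ge\frac h\gamma D^2\ge2\beta h\,|(\dot x,\dot v)|_*^2.\qquad∎$$

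### B.2 Integration by parts along the chain

Let $G$ be a smooth tensor field on $\mathbb R^{2d}$, bounded together with its derivatives. Write
$$[G]_j=(P^j|G|^2)^{1/2},\qquad\operatorname{Var}G=P|G|^2-|PG|^2.$$
For $c=(c^x,c^v)\in\mathbb R^2$, put
$$\partial_c=c^x\nabla_x+c^v\nabla_v,\qquad|c|_h=|c^x|+h|c^v|,\qquad Lc=(c^x+a_hc^v,\ e^{-\gamma h}c^v).$$
All estimates in this subsection are pointwise.

**Lemma 13.** *Let $c_0,\dots,c_j\in\mathbb R^2$ and $\alpha_n=|c_{n-1}|_h+|c_n|_h$. Then*
$$\begin{aligned}|\partial_{c_0}P^jG-P^j\partial_{c_j}G|\lesssim{}&\Big(\sum_{n=1}^j\big(h^{-3}|c_n-Lc_{n-1}|_h^2+h\alpha_n^2\big)\Big)^{1/2}[G]_j\\&+h^2\sum_{n=1}^j\alpha_n\min\big([\nabla_xP^{j-n}G]_n,\ h^{-7/2}[G]_j\big).\end{aligned}\tag{10}$$

*Proof.* First take $j=1$. By (N2), there is $\theta$ with $|\theta|\lesssim h^{-3/2}|c_1-Lc_0|_h$ such that $\mathcal D=\partial_{c_0}+\theta\cdot\nabla_\xi$ maps the affine part of $Z'$ to $(c_1^xI,c_1^vI)$. Then $\mathcal DX^{(i)}=O_{\rm op}(\alpha_1)$, and so
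$$\mathcal DZ'=(c_1^xI+B^x,\ c_1^vI+B^v),\qquad B^x=O_{\rm op}(h^2\alpha_1),\quad B^v=O_{\rm op}(h\alpha_1).$$
The matrices $B^x,B^v$ do not involve $\xi_3$ or $\xi_4$. Computing $\mathbb E\,\mathcal D[G(Z')]$ by the chain rule and by Gaussian integration by parts gives
$$\partial_{c_0}PG-P\partial_{c_1}G=-\mathbb E[G(Z')\otimes(\theta\cdot\xi)]+\mathbb E[\nabla_vG(Z')B^v]+\mathbb E[\nabla_xG(Z')B^x].$$

By (4), the first term is at most $|\theta|(\operatorname{Var}G)^{1/2}$. In the second, condition on $\xi_1,\xi_2$ and integrate by parts in $\xi_3$. By (N1) and (4), this term is $O(h^{1/2}\alpha_1(\operatorname{Var}G)^{1/2})$. The third term is $O(h^2\alpha_1[\nabla_xG]_1)$. Integration by parts in $\xi_4$ shows that it is also $O(h^2\alpha_1h^{-7/2}[G]_1)$.

For general $j$, apply these bounds to each term of
$$\partial_{c_0}P^jG-P^j\partial_{c_j}G=\sum_{n=1}^jP^{n-1}(\partial_{c_{n-1}}P-P\partial_{c_n})P^{j-n}G.$$
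Then use the Cauchy–Schwarz inequality and the telescoping bound $\sum_nP^{n-1}\operatorname{Var}(P^{j-n}G)\le[G]_j^2$. ∎

The first part of the next lemma is a discrete version of the gradient estimate of Guillin and Wang (2012), and uses the same type of cubic control. Ye and Zhang (2026) use such controls to prove Hessian bounds for the diffusion itself when $\nabla^3f$ is bounded.

**Lemma 14.** *For $1\le j\le N$,*
$$(jh)^{3/2}|\nabla_xP^jG|+(jh)^{1/2}|\nabla_vP^jG|\lesssim[G]_j.\tag{11}$$
*For $0\le j\le N$ and $\max(jh,s_1)\le r\le2$, let $c_j=(1-a_{jh}/a_r,\ -e^{-\gamma jh}/a_r)$. Then*
$$|(\nabla_x-a_r^{-1}\nabla_v)P^jG-P^j\partial_{c_j}G|\lesssim[G]_j+h^2[\nabla_xG]_j.\tag{12}$$

*Proof.* Let $t=jh$, and let $c_0$ be $(1,0)$ or $(0,1/t)$. Take the cubic $y$ with $(y,y')(0)=c_0$ and $(y,y')(t)=0$, and set $c_n=(y,y')(nh)$. Then
$$|c_n-Lc_{n-1}|_h\lesssim j^{-2},\qquad\alpha_n\lesssim(j-n+1)^2/j^2.$$
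The first term in (10) and the summand $n=j$ are both $O(t^{-3/2}[G]_j)$.

Suppose inductively that $|\nabla_xP^lG|\le C_*(lh)^{-3/2}[G]_l$ for $1\le l<j$. The remaining summands are then at most a constant times
$$C_*h^2\sum_{l<j}(l/j)^2(lh)^{-3/2}[G]_j\le C_*h\,t^{-3/2}[G]_j.$$
Hence $|\partial_{c_0}P^jG|\le C(1+C_*h)t^{-3/2}[G]_j$. The induction closes with $C_*=2C$ and $h\le1/C_*$, which proves (11).

For (12), use (10) with $c_n=L^n(1,-1/a_r)$. Here $\alpha_n\lesssim1$ and $c_n-Lc_{n-1}=0$. By (11), the summands with $n<j$ contribute $O(h^{1/2}[G]_j)$. ∎

If $r=jh+s$, the vector $c_j$ in (12) satisfies $c_j^x+a_sc_j^v=0$, because $a_{jh+s}=a_{jh}+e^{-\gamma jh}a_s$.

Let $B=O_{\rm op}(1)$ be a smooth matrix function of $(X^{(1)},X^{(2)})$. Put $\mathcal K_BG=\mathbb E[B\,G(Z')]$, with $B$ acting on the first index, and write $\mathcal K_i=\mathcal K_{A_i}$.

**Lemma 15.** *For every $c\in\mathbb R^2$,*
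$$|\partial_c\mathcal K_BG|\lesssim|c|_h\big(h^{-3/2}[G]_1+[\nabla_xG]_1\big).\tag{13}$$
*For $0\le j<N$ and $i\in\{1,2\}$, put $r=jh+s_i$ and $\mathcal T=P^j\mathcal K_i$. Then*
$$\nabla_x\mathcal TG=a_r^{-1}\big(\nabla_v\mathcal TG-e^{-\gamma jh}\,\mathcal T\nabla_vG\big)+O\Big([G]_{j+1}+\frac hr[\nabla G]_{j+1}\Big).\tag{14}$$

*Proof.* By (N2), choose $\theta$ with $|\theta|\lesssim h^{-3/2}|c|_h$ so that $\mathcal D=\partial_c+\theta\cdot\nabla_\xi$ annihilates the affine parts of $X^{(1)},X^{(2)},V'$. It then annihilates these three vectors themselves, and hence $B$, while $\mathcal DX'=O_{\rm op}(|c|_h)$. Integration by parts and (4) give (13).

Next suppose that $c^x+a_{s_i}c^v=0$. We claim that
$$|\partial_c\mathcal K_iG-c^v\mathcal K_i\nabla_vG|\lesssim h|c^v|\big([G]_1+[\nabla G]_1\big).\tag{15}$$
In either case $\partial_cZ'=(0,c^vI)+O_{\rm op}(h|c^v|)$. If $i=1$, then $\partial_cX^{(1)}=0$ and (15) follows.

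If $i=2$, then $\partial_cX^{(2)}=O_{\rm op}(h^3|c^v|)$, and this matrix does not involve $\xi_2$. By (N1), there is a matrix $\Theta=O_{\rm op}(h^{3/2}|c^v|)$, a function of $(x,v,\xi_1)$, such that $F\mapsto\partial_cF+(\nabla_{\xi_2}F)\Theta$ annihilates $X^{(2)}$. The added term changes the derivative of $Z'$ by $O_{\rm op}(h^2|c^v|)$. Integrating it by parts, conditionally on $\xi_1$, costs $O(h^{3/2}|c^v|[G]_1)$ by (4). This proves (15).

To obtain (14), apply (12) to $\mathcal K_iG$, and use (13), (15) and $|c_j^v|\lesssim1/r$. ∎

### B.3 Proof of Theorem 6

Write $\widetilde\nabla=(h\nabla_x,\nabla_v)$. We repeatedly use $[w_{k-j}]_j\lesssim w_k$ for $j\le\min(k,N)$, and
$$\sum_{j=0}^{\min(k,N)}h\,t_{k-j}^{-1/2}\lesssim1,\qquad\sum_{j=1}^{\min(k,N)}h\,(jh)^{-1/2}t_{k-j}^{-1/2}\lesssim1.$$

**Step 1: the bounds (7).** Theorem 5 gives $|Y_k|\lesssim w_k$. Differentiating (2) gives
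$$Y_{k+1}^x=PY_k^x+S_k^x,\qquad Y_{k+1}^v=P(a_hY_k^x+e^{-\gamma h}Y_k^v)+S_k^v.\tag{16}$$
Here $S_k^x$ and $h^{-1}S_k^v$ both have the form $h\mathcal K_BY_k^v+h^2\mathcal K_{B'}Y_k^x$, where $B,B'=O_{\rm op}(1)$ are polynomials in $A_1,A_2$. More precisely,
$$S_k^x=-\tfrac h2(\mathcal K_1+\mathcal K_2)Y_k^v+O(h^2w_{k+1}).\tag{17}$$
Thus $|S_k|\lesssim hw_{k+1}$, and (13) gives $|\widetilde\nabla S_k|\lesssim h^{1/2}w_{k+1}+h[\widetilde\nabla Y_k]_1$.

We have $Y_0=(\mathcal R\nabla\varphi,\ a_h\mathcal R\nabla\varphi)$, and $\eta_h$ has variance $\asymp h^3$ per coordinate. So (4) gives $|\widetilde\nabla Y_0|\lesssim h^{-1/2}w_0$. For $k\ge1$ and $n=\min(k,N)$, iterating (16) gives
$$Y_k=(L^\top)^nP^nY_{k-n}+\sum_{j=0}^{n-1}(L^\top)^jP^jS_{k-1-j}.$$
The powers of $L$ are bounded. Apply (11) to every term except $j=0$, for which we use the bound on $\widetilde\nabla S_{k-1}$. This yields
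$$|\widetilde\nabla Y_k|\lesssim t_k^{-1/2}w_k+h[\widetilde\nabla Y_{k-1}]_1.$$
For small $h$, induction gives $|\widetilde\nabla Y_k|\lesssim t_k^{-1/2}w_k$. Since $\nabla_xY_k^v=(\nabla_vY_k^x)^\top$, this proves (7).

**Step 2: one more velocity derivative.** Let $Q_k=\nabla_vY_k^v$. Put $Q_k'=PQ_{k-1}$, with $Q_0'=0$. We show that
$$|Q_k-Q_k'|\lesssim h\,t_k^{-1/2}w_k,\qquad|Q_k|+|Q_k'|+|\widetilde\nabla Q_k'|\lesssim w_k.\tag{18}$$
The chain rule gives $\nabla_vPG=P\nabla_vG+O(h[\nabla G]_1)$. Apply this to the second equation in (16), using (7), and bound $\nabla_vS^v_{k-1}$ by (13). This gives the first estimate for $k\ge1$. For $k=0$ it reads $|Q_0|\lesssim h^{1/2}w_0$, which follows from the formula for $Y_0$.

For $k\le N$ we have $Q_k'=\sum_{j=1}^kP^j(Q_{k-j}-Q_{k-j}')$. This gives $|Q_k|+|Q_k'|\lesssim w_k$, and for $k>N$ the same bound follows from (7). For $k>N$ we have
$$Q_k'=\sum_{j=1}^{N-1}P^j(Q_{k-j}-Q_{k-j}')+P^NQ_{k-N}.$$
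Applying (11) to these two representations completes the proof of (18).

**Step 3: velocity averaging.** By (16) and (17), $Y_k^x=F+O(hw_k)$, where
$$F=P^nY_{k-n}^x-\frac h2\sum_{j=0}^{n-1}\sum_{i=1}^2P^j\mathcal K_iY_{k-1-j}^v,\qquad n=\min(k,N).$$
We claim that
$$\nabla_xF=U+O(w_k),\qquad\|U\|_{1,-2}\lesssim(h^{-1}+t_k^{-2})\|w_k\|.\tag{19}$$

Fix $i$ and $j$. Put $l=k-1-j$, and take $r$ and $\mathcal T$ from Lemma 15. Let $G=\mathcal TY_l^v$ and $G'=\mathcal TQ_l'$, which are both $O(w_k)$. By (14), (7) and (18),
$$\nabla_xG=a_r^{-1}\nabla_vG+O(w_k/r),\qquad\nabla_xG'=a_r^{-1}\nabla_vG'+O(w_k/r).$$
Lemma 9(i) therefore gives $\|G\|_{1,-1}+\|G'\|_{1,-1}\lesssim\|w_k\|/r$.

Now use (14) for $G$ again, keeping the term $\mathcal TQ_l$ and replacing $Q_l$ by $Q_l'$. Since $r\gtrsim h$,
$$\nabla_xG=a_r^{-1}(\nabla_vG-e^{-\gamma jh}G')+O(t_l^{-1/2}w_k).$$
The first term on the right has $\|\cdot\|_{1,-2}\lesssim\|w_k\|/r^2$. As $\sum_jh/r^2\lesssim1/h$ and $\sum_jh\,t_l^{-1/2}\lesssim1$, the double sum in $F$ satisfies (19).

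It remains to treat $G=P^nY_{k-n}^x$. If $k>N$, then $\nabla_xG=O(w_k)$ by (11). If $k\le N$, use (12) with $j=k$ and $r=(k+1)h$. The function $Y_0^x$ depends only on $x+a_hv$, so $\partial_{c_k}Y_0^x=0$. Hence $\nabla_xG=a_r^{-1}\nabla_vG+O(w_k)$. As before, $\|a_r^{-1}\nabla_vG\|_{1,-2}\lesssim\|w_k\|/r^2$. This proves (19).

**Step 4: the decompositions.** By (19) and Lemma 9(i),
$$F=\Lambda^{-2}(F+\delta_x\nabla_xF)=\Lambda^{-2}\delta_xU+\widehat F,$$
where $\|\Lambda^{-2}\delta_xU\|_{2,-2}\lesssim\|U\|_{1,-2}$ and $\|\widehat F\|_1\lesssim\|w_k\|$.

Let $\Pi$ be the spectral projection onto $\{\Lambda\le1/h\}$. Then $\|\Pi\widehat F\|_2\lesssim\|w_k\|/h$ and $\|(1-\Pi)\widehat F\|\lesssim h\|w_k\|$. So $F_2=\Lambda^{-2}\delta_xU+\Pi\widehat F$ and $F_0=Y_k^x-F_2$ satisfy (8).

Because $Y_k$ is a gradient, $\Lambda^2Y_k^v=Y_k^v+\nabla_v\delta_xY_k^x$. Set
$$F_1=\Lambda^{-2}\big((1-\Pi)Y_k^v+\nabla_v\delta_xF_0\big),\qquad F_3=\Lambda^{-2}\big(\Pi Y_k^v+\nabla_v\delta_xF_2\big).$$
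Lemma 9(i) gives $\|F_1\|_{1,-1}\lesssim h\|w_k\|+\|F_0\|$ and $\|F_3\|_{3,-3}\lesssim\|w_k\|/h+\|F_2\|_{2,-2}$. ∎

## Appendix C. Local error bounds

We prove Theorem 7. Let $(x_s,v_s)_{0\le s\le h}$ be a stationary solution of (1), and put $z=(x,v)=(x_h,v_h)$. Let $Z'\sim\pi P$ be the numerical step from $(x_0,v_0)$ with the same Brownian motion. In Step 1, $O(\cdot)$ refers to the $L^2$ norm.

**Step 1: construction of $e$.** Stationary ULD is reversible up to a change of sign of the velocity. Solving the reversed equation from time $h$ gives
$$v_s=\bar v_s+\vartheta_s,\qquad\vartheta_s=\int_s^he^{-\gamma(r-s)}g(x_r)\,dr.$$
Here $\bar v$ is a stationary Ornstein–Uhlenbeck process, independent of $x$, with $\bar v_h=v$. Our Gaussian family is generated by $\bar v$ and $\xi_4$.

Define $\bar W$ by $\sigma\bar W_s=\bar v_s-\bar v_0+\gamma\int_0^s\bar v_r\,dr$. It is a Brownian motion independent of $\bar v_0$. Since $\vartheta_s'=\gamma\vartheta_s-g(x_s)$,
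$$\sigma(W_s-\bar W_s)=2\gamma\int_0^s\vartheta_r\,dr=O(\sqrt d\,h^2).$$

Let $\zeta_s[W]=\sigma\int_0^se^{-\gamma(s-r)}(\mathcal W_r-W_r)\,dr$, and write $\zeta_s=\zeta_s[\bar W]$. Then $\zeta_s[W]-\zeta_s=O(\sqrt d\,h^3)$. Since $\mathcal W-W$ is orthogonal to affine functions, this improves to $O(\sqrt d\,h^5)$ when $s=h$. For the same reason, $\zeta_h$ and $\int_0^h\zeta_s\,ds$ have standard deviation $O(h^{7/2})$ per coordinate.

The exact solution satisfies
$$x_s=x_0+a_sv_0+\eta_s-\zeta_s[W]-\int_0^sa_{s-r}g(x_r)\,dr.$$
Compare this with (2), and use $s_1^2+s_2^2=2h^2/3$. All the gradients involved equal $g(x)+O(\sqrt d\,h)$. Up to errors $O(\sqrt d\,h^3)$, we obtain
$$x_s\approx x-\int_s^h\bar v_r\,dr-\frac{(h-s)^2}2g,\qquad X^{(i)}\approx x_{s_i}+\zeta_{s_i}-(-1)^i\frac{s_1^2}2g.$$

Index the evaluation points by the disjoint union of $[0,h]$ and $\{1,2\}$, with $s=s_i$ at the label $i$. Let $\mu$ be Lebesgue measure on $[0,h]$ together with mass $-h/2$ at each label. Up to $O(\sqrt d\,h^3)$, each evaluation point equals $x+\ell+bg$, where on $[0,h]$
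$$\ell=-\int_s^h\bar v_r\,dr,\qquad b=-\frac{(h-s)^2}2.$$
At the label $i$ we add $\zeta_{s_i}$ to $\ell$ and $-(-1)^is_1^2/2$ to $b$. Writing $a=a_{h-s}$, define
$$q=\int g(x+\ell)\,d\mu,\qquad\tilde q=\int a\,g(x+\ell)\,d\mu,\qquad\hat q=\int[g(x+\ell+bg)-g(x+\ell)]\,d\mu,$$
$$e^x=\tilde q+\zeta_h+h^{7/2}\xi_4,\qquad e^v=q+\hat q-\gamma(\tilde q+\zeta_h).\tag{20}$$
Subtracting the integral form of (1) from the last two lines of (2) gives $\|Z'-z-e\|\lesssim\sqrt d\,h^4$.

**Step 2: moments of $\mu$.** Write $\ell\sim\mathcal N(0,\rho^2I_d)$ and $\mathbb E[\ell|z]=\tau v$. The vector $v-e^{-\gamma h}\bar v_0$ is a functional of $\bar W$ with standard deviation $O(h^{1/2})$ per coordinate. Hence
$$\tau=-(h-s)+O(h^2),\qquad\rho^2-\tau^2=O(h^3),\qquad\mathbb E[\zeta_h|z]=O(h^4)\,v.$$

For a function of $s$ alone, integration against $\mu$ gives the error of two-point Gauss quadrature. This error vanishes for cubics, and is $O(h^5)$ times a bound on the fourth derivative in general.

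With $\bar\eta$ built from $\bar W$, we have $\int_0^s\bar v_r\,dr=a_s\bar v_0+\bar\eta_s-\zeta_s$. Therefore
$$\int\ell\,d\mu=\bar v_0\int a_s\,d\mu+\int\bar\eta_s\,d\mu-\int_0^h\zeta_s\,ds.$$
The three terms have standard deviations $O(h^5)$, $O(h^{9/2})$ and $O(h^{7/2})$ per coordinate, and the last two are functionals of $\bar W$. So $\int\ell\,d\mu$ has standard deviation $O(h^{7/2})$, and covariance $O(h^4)$ with $v$. Altogether, with all integrals taken against $\mu$,
$$\begin{gathered}\int1=\int b=0,\qquad\int\tau,\ \int\tau^2,\ \int\rho^2,\ \int a\tau=O(h^4),\\\int\tau^3,\ \int\tau\rho^2,\ \int a,\ \int a\tau^2,\ \int a\rho^2=O(h^5).\end{gathered}\tag{21}$$
The total variation of $\mu$ is $2h$. Also $a,|\tau|,\rho\lesssim h$ and $|b|\lesssim h^2$.

**Step 3: parts (a), (b) and (c).** Part (a) follows by differentiating (20). Subtracting $g(x)$ under the integrals gives
$$|q|+|\tilde q|/h\lesssim\int|\ell|\,d|\mu|+h^4|g|,\qquad|\hat q|\lesssim h^3|g|.$$
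Together with Lemma 9(iii), this proves (c) and the bound on $e_*=e-(0,q)$. We also have $\|q\|_{0,1}\lesssim\sqrt d\,h^2$, because $\|g(x+\ell)-g\|_{0,1}\lesssim\sqrt d\rho$.

Finally,
$$q=\int(g_\rho-g)\,d\mu+\int\nabla(g_\rho-g)\,\ell\,d\mu+\nabla g\int\ell\,d\mu+\int T_1\,d\mu.$$
By Lemmas 9, 10 and 12 and Step 2, each term has $\|\cdot\|_{-1,2}\lesssim\sqrt d\,h^3$. This proves (b).

**Step 4: the position part of (d).** Conditioning on $z$ replaces $:\!\ell^{\otimes n}\!:$ by $\tau^n:\!v^{\otimes n}\!:$. So the degree $n$ coefficient of $\mathbb E[\tilde q|z]$ is $\nabla^n\int a\tau^ng_\rho\,d\mu$. For terms of bounded degree, the second Sobolev index changes norms only by constants. We use (21) and Lemmas 9 and 12.

- Degrees $n\ge3$ go into $q_2$, by Lemma 10.
- Degree 2 goes into $q_2$, since $\|\int a\tau^2g_\rho\,d\mu\|\lesssim\sqrt d\,h^5$.
- In degree 1, $(\int a\tau\,d\mu)\nabla g$ goes into $r_0$. The rest goes into $q_2$, since $\|\int a\tau(g_\rho-g)\,d\mu\|_{-1}\lesssim\sqrt d\,h^5$.
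- In degree 0, $\int a(g+D_\rho)\,d\mu$ goes into $r_0$, and $\int a(E_\rho-\frac{\rho^2}2\mathcal Ag)\,d\mu$ goes into $q_2$.

Put $\mathbb E[\zeta_h|z]$ into $r_0$ as well. Then $\|r_0\|\lesssim\sqrt d\,h^4$ and $\|q_2\|_{-2,2}\lesssim\sqrt d\,h^5$.

By (b), $\|q_2\|\lesssim\sqrt d\,h^3$. The inequality $\|q_2\|_{-1}^2\le\|q_2\|\,\|q_2\|_{-2}$ then gives $\|\mathbb E[e^x|z]\|_{-1}\lesssim\sqrt d\,h^4$.

**Step 5: the velocity part of (d).** Both $\hat q$ and $\int D_\rho\,d\mu$ are $O(\sqrt d\,h^3)$ in $L^2$. By Lemmas 11 and 12 and (21), both are also $O(\sqrt d\,h^4+d\,h^5)$ in $\|\cdot\|_{-1}$. Taking the smaller bound,
$$\|\hat q\|_{-1}+\Big\|\int D_\rho\,d\mu\Big\|_{-1}\lesssim h\mathcal E.\tag{22}$$

We now write $\mathbb E[q|z]=q_3+r$, with $\|q_3\|_{-3,3}\lesssim\sqrt d\,h^5$ and $\|r\|_{-1,1}\lesssim h\mathcal E$. The degree $n$ coefficient is $\nabla^n\int\tau^ng_\rho\,d\mu$.

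Call $F$ *admissible* if $\|F\|_{-2}\lesssim\sqrt d\,h^5$ and $\|F\|_{-1}\lesssim\sqrt d\,h^4$. By Lemma 9(ii), a coefficient $\nabla F$ with $F$ admissible splits between $q_3$ and $r$ with the required bounds.

- Degrees $n\ge4$ split as required by Lemma 10.
- In degree 3, $\psi=\int\tau^3g_\rho\,d\mu$ has $\|\psi\|\lesssim\sqrt d\,h^5$ and $\|\nabla\psi\|\lesssim\sqrt d\,h^4$. So $\nabla^2\psi$ is admissible.
- In degree 2, $(\int\tau^2d\mu)\nabla^2g$ goes into $r$, because $\|\nabla^2g\|_{-1}\lesssim\sqrt d$. The tensor $\nabla\int\tau^2(g_\rho-g)\,d\mu$ is admissible.
- In degree 1, $\int\tau(g+D_\rho)\,d\mu$ has norm $O(\sqrt d\,h^4)$, so its gradient goes into $r$. The vector $\int\tau(E_\rho-\frac{\rho^2}2\mathcal Ag)\,d\mu$ is admissible.
- In degree 0, $\int E_\rho\,d\mu$ goes into $q_3$. The rest, $\int(D_\rho-\frac{\rho^2}2\mathcal Ag)\,d\mu$, goes into $r$ by (21) and (22).

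Since $\mathcal E\lesssim\sqrt d\,h^2$, part (b) gives $\|q_3\|_{-1,1}\lesssim\sqrt d\,h^3$. Finally, $r_1=r+\mathbb E[\hat q-\gamma e^x|z]$ satisfies $\|r_1\|_{-1}\lesssim h\mathcal E$, by (22) and Step 4. ∎

## Appendix D. Global error bounds

Take $z$ and $e$ from Theorem 7. Put $Z_\theta=z+\theta e$ and
$$\nu=\tfrac12\pi+\tfrac12\int_0^1\operatorname{Law}(Z_\theta)\,d\theta.$$

**Theorem 16.** *For $k\ge0$ and $0\le\theta\le1$,*
$$|\mathbb E\Psi_k(Z_\theta)-\mathbb E\Psi_k(z)|\lesssim h\mathcal E\,\omega_k\|w_k\|_{L^2(\nu)}.$$

*Proof.* We drop the index $k$. Let
$$\Omega_\theta=\|w(z)\|+\|w(Z_\theta)\|+\int_0^1\|w(Z_{\theta'})\|\,d\theta',$$
so that $\int_0^1\Omega_\theta\,d\theta\lesssim\|w\|_{L^2(\nu)}$. It suffices to prove $|\mathbb E[Y(Z_\theta)\cdot e]|\lesssim h\mathcal E\omega\Omega_\theta$.

*The value at $\theta=0$.* By Theorems 6 and 7(d),
$$\mathbb E[Y(z)\cdot e]=\mathbb E\big[Y^x\cdot r_0+Y^v\cdot r_1+(F_0+F_2)\cdot q_2+(F_1+F_3)\cdot q_3\big].$$
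By (7), $\|Y^x\|+\|Y^v\|_1\lesssim\omega\|w(z)\|$. So the first two terms are $O(h\mathcal E\omega\|w(z)\|)$. By (8), the other four are $O(\sqrt d\,h^4\omega\|w(z)\|)$.

*The dependence on $\theta$.* For any random vector $S$, the two bounds in (7) give
$$|\mathbb E[(Y(Z_\theta)-Y(z))\cdot S]|\lesssim t^{-1/2}\,\Omega_\theta\min(\|S\|,\|\Xi S\|).\tag{23}$$
For $S=e_*$, Theorem 7(b), (c) and Hölder's inequality bound the minimum by a constant times $\min(\sqrt d\,h^3,d\,h^5)\le h\mathcal E$.

The remaining part $(0,q)$ of $e$ is too large for (23), so we first exchange it for a smaller vector. Put
$$F=\Lambda^{-2}q,\qquad U=\nabla_xF,\qquad S=(\delta_vU^\top,F).$$
Then $q=F+\delta_xU$. Lemma 9(i) and Theorem 7(b) give
$$\|U\|+\|S\|_{0,1}\lesssim\sqrt d\,h^3,\qquad\|S\|_{1,0}\lesssim\sqrt d\,h^2.$$
By Theorem 7(c), we again have $\min(\|S\|,\|\Xi S\|)\lesssim h\mathcal E$.

Integration by parts in $x$ and in $v$ gives
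$$\mathbb E[Y^v(Z_\theta)\cdot q]-\mathbb E[Y(Z_\theta)\cdot S]=\mathbb E\sum_{i,j}U_{ij}\Big(\partial_{x_j}[Y_i^v(Z_\theta)]-\partial_{v_i}[Y_j^x(Z_\theta)]\Big).$$
Expand the bracket by the chain rule. The terms with no derivative of $e$ cancel, since $\nabla^2\Psi$ is symmetric. By (7) and Theorem 7(a), the other terms form a matrix of Hilbert–Schmidt norm $O(h\,t^{-1/2}w(Z_\theta))$.

The right-hand side is therefore $O(\sqrt d\,h^4t^{-1/2}\Omega_\theta)$, and it vanishes at $\theta=0$. Applying (23) to $S$ completes the proof. ∎

**Proof of Theorem 3.** We have $\|w_k\|_{L^2(\nu)}=e^{-\beta kh}\|\nabla\varphi\|_{L^2(\nu P^k\mathcal R)}$. Since $\nu$ is a mixture of the laws of the $Z_\theta$, Theorem 16 also bounds $|\mathbb E\Psi_k(Z_\theta)-\nu\Psi_k|$. Apply (5) with reference measure $\nu P^k\mathcal R$, once for $\theta=0$ and once for $\theta=1$. This gives
$$W_2\big(\operatorname{Law}(z+e)P^k\mathcal R,\ \pi P^k\mathcal R\big)\lesssim h\mathcal E\,\omega_ke^{-\beta kh}.$$
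By Theorems 5 and 7, replacing $\operatorname{Law}(z+e)$ with $\pi P$ costs $O(\sqrt d\,h^4e^{-\beta kh})$. As $\sum_kh\,\omega_ke^{-\beta kh}\lesssim1/\beta$, the triangle inequality gives
$$W_2(\pi P^n\mathcal R,\pi\mathcal R)\lesssim\mathcal E/\beta\qquad\text{for all }n.\tag{24}$$

Next we replace $\mathcal R$ by a full step. The map $\Phi(y)=y-\frac h2(a_{s_1}+a_{s_2})g(y)$ is 1-Lipschitz. By (2), the position after one step from a random state $(x,v)$ differs from $\Phi(x+a_hv+\eta_h)$ by
$$O\big(h^3(\sqrt d+\|v\|+\|g(x)\|)\big)\quad\text{in }L^2.$$
Theorem 7(c) gives $W_2(\pi P,\pi)\lesssim\sqrt d\,h^2$, so $W_2(\pi P^n,\pi)\lesssim\sqrt d\,h/\beta$ by contraction. Under $\pi P^n$ we thus have $\|v\|+\|g(x)\|\lesssim\sqrt d/\beta$.

It now follows from (24) that the position marginals of $\pi P^{n+1}$ and $\pi P$ are within $O(\mathcal E/\beta)$. By Theorem 7(b), the latter is within $O(\sqrt d\,h^3)$ of $p$.

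It remains to remove $\xi_4$. Run the chains with and without it from the same state, with the same Brownian motion, and let $\Delta_n$ be their difference. Since $\xi_4$ is centred and independent of the other variables, Theorem 5 gives
$$\mathbb E|\Delta_{n+1}|_*^2\le e^{-2\beta h}\,\mathbb E|\Delta_n|_*^2+\gamma^2d\,h^7.$$
Hence $\|\Delta_n\|\lesssim\sqrt d\,h^3/\sqrt\beta$.

So QUICSORT started from $\pi$ has position error $O(\mathcal E/\beta)$ for every $n$. By Theorem 5, starting from $(X_0,V_0)$ instead adds $O(e^{-\beta nh}W_2(X_0,p))$. Undoing the normalisation gives (6). ∎

## Appendix E. Lower bounds

We prove Theorem 8 in normalised units, so $m<1$. The chain is (2), without $\xi_4$. Constants may now also depend on $m,M_2,M_3$. Put $c_1=s_1/h$.

### E.1 A Gaussian target

Let $f(x)=\lambda|x|^2/2$ with $\lambda\in(m,1)$. Each coordinate follows a linear recursion with a $2\times2$ matrix $B_h$. Let $\Sigma_h$ be its stationary covariance, and let $\Sigma=\operatorname{diag}(1/\lambda,1)$. Let $D_h$ be the change in covariance after one step from $\Sigma$.

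For linear $g$, we have $\hat q=0$ in (20). By Step 2 of Appendix C, each coordinate of $e$ has variance $O(h^7)$ and covariance $O(h^4)$ with $z$. Since $D_h$ is analytic in $h$, it follows that $D_h=h^4D+O(h^5)$ for some matrix $D$.

We have $\Sigma_h-\Sigma=B_h(\Sigma_h-\Sigma)B_h^\top+D_h$, and $B_h=I+hB+O(h^2)$ with $B=\begin{pmatrix}0&1\\-\lambda&-\gamma\end{pmatrix}$. Therefore $\Sigma_h=\Sigma+h^3S+O(h^4)$, where $BS+SB^\top+D=0$. Solving this equation,
$$\gamma\lambda^2S_{xx}=\tfrac12(\lambda D_{vv}+\lambda^2D_{xx})+\tfrac12\gamma^2\lambda D_{xx}+\gamma\lambda D_{xv}.\tag{25}$$

In the coordinates $(x,hv)$, the entries of $\lambda D_h$ are power series in $\gamma h$ and $\lambda h^2$. So the expansion of $D_h$ extends to all $(\gamma,\lambda)$. Moreover (25) is a homogeneous polynomial of weight 6, when $\gamma$ has weight 1 and $\lambda$ has weight 2. Its $\lambda^3$ coefficient is $\frac12\operatorname{tr}D$ evaluated at $\gamma=0$, $\lambda=1$.

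At these values there is no noise, so $D_h=B_hB_h^\top-I$, where
$$B_h=\begin{pmatrix}1-\frac{h^2}2+\frac{c_1h^4}6&h-\frac{h^3}6+\frac{c_1^2h^5}6\\[2pt]-h+\frac{h^3}6&1-\frac{h^2}2+\frac{c_1h^4}6\end{pmatrix}.$$
Taking determinants gives
$$\tfrac12\operatorname{tr}D=\lim_{h\to0}h^{-4}(\det B_h-1)=\frac{4c_1-1}{12}\ne0.$$
For our fixed $\gamma$, (25) is thus a cubic in $\lambda$. Fix $\lambda\in(m,1)$ that is not one of its roots. For small $h$,
$$W_2(p_h,p)=\sqrt d\,\big|(\Sigma_h)_{xx}^{1/2}-\lambda^{-1/2}\big|\gtrsim\sqrt d\,h^3.\tag{26}$$

Put $\Delta=\sqrt d\,h^2$, so that $\mathcal E=h\Delta+\min(\Delta^2,\Delta)$. If $\Delta\le h$, then (26) proves the theorem. From now on assume $\Delta\ge h$, that is, $\sqrt d\ge1/h$.

### E.2 A perturbation near the typical sphere

Write $x=(x^0,y)$ and $v=(v^0,w)$, with $y,w\in\mathbb R^{d-1}$. Fix $\chi\in C_c^\infty(\mathbb R^2)$ with $\chi(s,t)=st^2/2$ on the unit disc. For constants $K\ge1$ and $\epsilon_0\le1$ chosen below, put
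$$R=K\max(1,\Delta),\qquad\Gamma(x)=\Big(x^0,\ \frac{|y|^2-(d-1)/\lambda}{\sqrt d}\Big),$$
$$f(x)=\frac\lambda2|x|^2+\epsilon_0R^2\chi\big(\Gamma(x)/R\big).$$
We require $h\le1/K$, so that $R\le\sqrt d$.

On the support of the perturbation, $|y|\lesssim\sqrt d$. There the first derivative of $\Gamma$ has operator norm $O(1)$ and the second has operator norm $O(1/R)$. Higher derivatives of $\Gamma$ vanish. The $j$-th derivative of the perturbation therefore has operator norm $O(\epsilon_0R^{2-j})$, uniformly in $K$. So (A.1)–(A.4) hold when $\epsilon_0$ is small.

**The stationary chain.** The gradient of $f$ differs from $\lambda x$ by $O(\epsilon_0R)$ everywhere. Run this chain and the Gaussian chain of E.1 with the same noise. By Theorem 5, their invariant laws have a coupling in which the distance is almost surely $O(\epsilon_0R)$.

Recall that $\Sigma_h=\Sigma+O(h^3)$. For $(x,v)$ drawn from the invariant law for $f$, it follows that in each fixed $L^q$,
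$$|\Gamma(x)|+|v^0|+\frac{|y\cdot w|}{\sqrt d}+\frac{\big||w|^2-d\big|}{\sqrt d}=O(1+h\Delta+\epsilon_0R)=O\big((K^{-1}+\epsilon_0)R\big),\tag{27}$$
with constants independent of $K$ and $\epsilon_0$. For $K$ large and $\epsilon_0$ small, Markov's inequality then gives
$$\mathbb E\,\partial_s\partial_t^2\chi\big(\Gamma(x)/R\big)\ge\tfrac12.\tag{28}$$
From here on, constants in $O(\cdot)$ may depend on $K$. Note that $h^2R=O(h\Delta)$.

**An identity for the bias.** We have $\partial_{x^0}f=G\circ\Gamma$, where
$$G(s,t)=\lambda s+\epsilon_0R\,(\partial_s\chi)(s/R,t/R).$$
The function $\partial_{x^0}f$ is 1-Lipschitz and has mean zero under $p$.

Let $\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_3$ be the values of $\Gamma$ at $x,X^{(1)},X^{(2)},X'$. Stationarity and the last line of (2) give $\mathbb E[G(\Gamma_1)+G(\Gamma_2)]=0$. Stationarity also gives $\mathbb EG(\Gamma_3)=\mathbb EG(\Gamma_0)$. Therefore
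$$2W_2(p_h,p)\ge\mathbb E\big[G(\Gamma_1)+G(\Gamma_2)-G(\Gamma_0)-G(\Gamma_3)\big].\tag{29}$$

**Expansion of (29).** In each fixed $L^q$, the points $X^{(1)},X^{(2)},X'$ equal
$$x+a_sv+\eta_s-b\lambda x+O(h\Delta),$$
with $(s,b)=(s_1,0)$, $(s_2,h^2/3)$ and $(h,h^2/2)$ respectively. Expand the squared norm in the definition of $\Gamma$, and use (27). This gives
$$\Gamma_j-\Gamma_0=s\Big(v^0,\frac{2y\cdot w}{\sqrt d}\Big)+\nabla\Gamma(x)\,\eta_s+\big(0,(s^2-2b)\sqrt d\big)+O(h\Delta).$$
The first term is $O(hR)$. The second is $O(h^{3/2})$ and has mean zero given $(x,v)$. The number $(s^2-2b)\sqrt d$ equals $c_1^2\Delta$, $-c_1^2\Delta$ and $0$ for $j=1,2,3$.

Now expand $G$ to second order about $\Gamma_0$ in (29), using $\nabla G=O(1)$ and $\nabla^2G=O(1/R)$.

- The linear terms have expectation $O(h\Delta)$, because $s_1+s_2=h$ and the two displacements $\pm c_1^2\Delta$ cancel.
- The quadratic terms have expectation $c_1^4\Delta^2\,\mathbb E\,\partial_t^2G(\Gamma_0)+O(h\Delta)$. By (28), this is at least $c_1^4\epsilon_0\Delta^2/(2R)-O(h\Delta)$.
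- The remainder is at most $C_\chi\epsilon_0\Delta^3/R^2+O(h\Delta)$, where $C_\chi$ depends only on $\chi$.

Since $\Delta/R\le1/K$, we may also fix $K\ge4C_\chi/c_1^4$. Then, for constants $c',C'>0$,
$$W_2(p_h,p)\ge c'\min(\Delta^2,\Delta)-C'h\Delta.\tag{30}$$

If $c'\min(\Delta^2,\Delta)\ge2C'h\Delta$, then (30) gives a bias $\gtrsim\mathcal E$. Otherwise $\mathcal E\lesssim h\Delta$, and the Gaussian target in (26) gives a bias $\gtrsim\mathcal E$. ∎
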